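# Which Weak Labels Allow Efficient Learning to Rank? A Dichotomy Beyond Interval Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear ranking classifiers can be learned efficiently when each example carries an interval of labels in place of its exact label. We determine which other kinds of label sets have this property. To an arbitrary family of label sets we attach two integers, its *interlacing number* $\iota$ and its *isolation number* $\lambda$. With $K$ classes and margin $\gamma$, we give a passive-aggressive algorithm that predicts outside the given set at most $(K/\gamma)^{O(\iota)}$ times. It needs no knowledge of the family or the margin. For every family, we prove a statistical query lower bound with exponent $\Omega(\iota)$. If local pseudorandom generators exist, bounded $\iota$ is also necessary for any polynomial-time algorithm. We then consider recovering the hidden exact labels under the usual ambiguity condition. This can be done with polynomial statistical query complexity if and only if $\lambda$ is bounded, and in that case we give a polynomial-time online algorithm. In particular, intervals mixed with arbitrary shortlists of bounded size are tractable, while intervals with one label removed are not.

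**Index Terms:** Ordinal regression, partial labels, online learning, passive-aggressive algorithms, statistical queries.

## I. Introduction

In ordinal regression, or ranking, the labels are ordered. Ages, product ratings and stages of a disease are typical examples. The standard classifier compares a linear score with $K-1$ ordered thresholds. It can be learned online by PRank [1], which extends the Perceptron.

Annotators often cannot name the exact label. Antoniuk et al. [2] therefore studied learning from an interval that contains it. Manwani [3] gave a Perceptron algorithm for interval labels. Manwani and Chandra [4], whose work is our starting point, gave algorithms based on the passive-aggressive (PA) principle [5]. These methods use the fact that an interval label imposes linear constraints on the weights and thresholds.

Uncertainty need not form an interval. Several annotators may propose different ratings, or a test may rule out one stage of a disease. The classifiers consistent with such a label set form a non-convex set. We ask whether intervals are only convenient, or whether they are needed for efficient learning.

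General label sets are studied under the names partial labels [6], superset labels [7] and complementary labels [8]. Exact labels are statistically learnable when every wrong label has some chance of being left out [6], [7]. Raman et al. [9] characterized online learnability from label sets and showed the role of the Helly number. Hanneke et al. [10] studied PAC versions of that problem. These characterizations do not address running time. The closest computational result is due to Diakonikolas et al. [11, Theorem E.2]. They proved a $d^{\Omega(K)}$ statistical query lower bound for learning unordered multiclass linear classifiers from complementary labels. For ranking classifiers, we know of no earlier classification of the tractable families of label sets.

We give such a classification. The results are the following.

a. We define the interlacing number $\iota$ of a family, which equals $1$ for intervals. One deterministic PA algorithm makes $(K/\gamma)^{O(\iota)}$ mistakes for every family. It also tolerates corrupted examples.

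b. For every family, statistical query algorithms need the accuracy of about $\gamma^{-\iota}$ samples. Under a standard cryptographic assumption, unbounded $\iota$ rules out all polynomial-time learners.

c. Recovery of exact labels is governed by a second number $\lambda\le\iota$. We give an online algorithm whose bound has exponent $O(\lambda^2)$, and a statistical query lower bound with exponent $\Omega(\lambda)$.

d. Together, these results give a dichotomy for each of the two tasks (Theorem 6). The two boundaries differ.

Section II sets up the problem and defines $\iota$ and $\lambda$. Section III describes the algorithms, and Section IV justifies their updates. Section V derives the mistake bounds. Section VI presents the lower bounds and the dichotomy, and Section VII concludes. The longer proofs are in the appendices.

## II. Learning to Rank Using Set Labels

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $[K]=\{1,\dots,K\}$, with $K\ge2$. A ranking classifier is
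$$h(\mathbf x)=\min\{i\in[K]:\ \mathbf u\cdot\mathbf x<\theta_i\},$$
where $\|\mathbf u\|\le1$, $-1\le\theta_1\le\dots\le\theta_{K-1}\le1$ and $\theta_K=\infty$. An instance $\mathbf x$ has *margin* $\gamma\in(0,1]$ if $|\mathbf u\cdot\mathbf x-\theta_i|\ge\gamma$ for all $i$.

A *label family* $\mathcal S$ is a nonempty collection of nonempty subsets of $[K]$. It lists the answers an annotator may give. At trial $t$, the learner sees $\mathbf x^t$, predicts $\hat y^t\in[K]$, and receives $S^t\in\mathcal S$. Its prediction rule need not be a ranking classifier. The example is *clean* for $(h,\gamma)$ if $h(\mathbf x^t)\in S^t$ and $\mathbf x^t$ has margin $\gamma$.

We consider two losses. A *set mistake* occurs when $\hat y^t\notin S^t$. A *label mistake* occurs when $\hat y^t\ne h(\mathbf x^t)$. Label mistakes can be controlled only if the sets are informative. For them we use the ambiguity condition of [6]: conditionally on the past and on $\mathbf x^t$,
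$$\Pr[k\notin S^t]\ge\beta>0\qquad\text{for every }k\ne h(\mathbf x^t).\tag{1}$$
The distribution of $S^t$ is otherwise arbitrary and unknown.

### A. The Interlacing Number

A *chain* with $r$ segments is a sequence of labels $c$ with $1=c_0<c_1<\dots<c_r=K$. Its *segments* are the integer intervals $I_j=[c_{j-1},c_j]$. Consecutive segments share one label. A set is *spread* over $c$ if it meets every segment.

Let $\operatorname{core}_{\mathcal S}(c)$ be the intersection of the members of $\mathcal S$ that are spread over $c$. If there are none, the core is $[K]$.

**Definition 1.** The interlacing number $\iota(\mathcal S)$ is the largest $r$ for which some chain with $r$ segments has an empty core. It is $0$ if there is no such chain.

### B. The Isolation Number

A set *separates* the pair $(y,k)$ if it contains $y$ but not $k$. A family *isolates* $y$ if, for each $k\ne y$, one of its members separates $(y,k)$. Given a chain $c$, put $Y_0=[K]$ and
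$$\mathcal F_i=\{S\in\mathcal S:\ S\cap Y_i\text{ is spread over }c\},\qquad Y_{i+1}=\{y:\ \mathcal F_i\text{ isolates }y\}.\tag{2}$$
By induction, $Y_i$ and $\mathcal F_i$ can only shrink as $i$ increases, and can only grow when $\mathcal S$ grows.

**Definition 2.** The isolation number $\lambda(\mathcal S)$ is the largest $r$ for which some chain with $r$ segments has $|Y_r|\ge2$. It is $0$ if there is no such chain.

A family that isolates two labels has an empty intersection. Hence $\lambda\le\iota\le K-1$. In upper bounds written with $O(\iota)$ or $O(\lambda^2)$, a value $0$ is read as $1$.

### C. Examples

1. *Intervals have $\iota=\lambda=1$.* The singletons isolate every label. If a chain has at least two segments, every spread interval contains $c_1$.

2. *Intervals together with all sets of size at most $s$ have $\iota\le2s$.* A label lies in at most two segments. So only intervals can be spread over more than $2s$ segments.

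3. *The complementary labels $[K]\setminus\{k\}$ have $\iota=\lambda=K-1$.* They are all spread over the chain $(1,2,\dots,K)$, and they isolate every label.

4. *Intervals together with the set of odd labels and the set of even labels have $\iota=K-1$ and $\lambda\le4$.* The two added sets are disjoint and spread over $(1,2,\dots,K)$. Now take a chain with $r\ge5$ segments. Every spread interval contains $[c_1,c_{r-1}]$, which has at least four labels. For each $y$, one of these is a label $k\neq y$ of the same parity as $y$. No spread member separates $(y,k)$, so $Y_1=\emptyset$.

## III. Passive-Aggressive Algorithms for Set Labels

Both algorithms keep a predictor for every division of the labels into $r+1$ consecutive blocks. Each predictor votes for a block. From these votes we extract either a single label or a chain. A label set that misses a vote gives a linear update. A label set that meets all the votes is spread over the chain, and then Definitions 1 and 2 apply.

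### A. Votes

Fix $r\in[K-1]$ and let
$$\Phi(\mathbf x)=(1,\mathbf x,\mathbf x^{\otimes2},\dots,\mathbf x^{\otimes(2r-1)}).$$
This feature map has kernel $\sum_{p=0}^{2r-1}(\mathbf x\cdot\mathbf x')^p$, and $1\le\|\Phi(\mathbf x)\|^2\le2r$.

A *cut* $i\in[K-1]$ lies between labels $i$ and $i+1$. It *splits* $[a,b]$ if $a\le i<b$. A set $\pi=\{\pi_1<\dots<\pi_r\}$ of cuts divides $[K]$ into blocks
$$B_{\pi,j}=[\pi_{j-1}+1,\pi_j],\qquad j\in[r+1],$$
where $\pi_0=0$ and $\pi_{r+1}=K$.

The weight vector $\mathbf W$ has a component $\mathbf W_{\pi,j}$ for each $\pi$ and each $j\in[r]$. Put $f_{\pi,j}(\mathbf x)=\langle\mathbf W_{\pi,j},\Phi(\mathbf x)\rangle$ and $f_{\pi,0}=f_{\pi,r+1}=0$. The *score* of $B_{\pi,j}$ is
$$f_{\pi,j}(\mathbf x)-f_{\pi,j-1}(\mathbf x)=\langle\mathbf W,\Psi_{\pi,j}(\mathbf x)\rangle,$$
and this identity defines the vector $\Psi_{\pi,j}(\mathbf x)$. A positive score is read as ruling the block out.

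The $r+1$ scores of $\pi$ sum to zero, so one of them is nonpositive. The *vote* of $\pi$ is its first block with a nonpositive score. The vector $\Psi$ of any vote satisfies
$$\langle\mathbf W,\Psi\rangle\le0,\qquad 1\le\|\Psi\|^2\le4r.\tag{3}$$

### B. Determining the Support Intervals

The following procedure consults only a few of the $\binom{K-1}{r}$ predictors. Its second step is the classical greedy method for piercing intervals.

**Algorithm 1: Support Interval Algorithm (SIA)**

*Input:* $\mathbf x$, $\mathbf W$, $r$.

1. Set $\mathcal I=\emptyset$.
2. Set $c_0=1$. For $j=1,2,\dots$, as long as some $[a,b]\in\mathcal I$ has $a\ge c_{j-1}$, let $c_j$ be the smallest right endpoint of such an interval.
3. If $c_{r+1}$ was defined, return the chain $(c_0,\dots,c_r,K)$ and the votes that defined $c_1,\dots,c_{r+1}$.
4. Otherwise, take the cuts $c_j-1$ for the defined $j\ge1$. Complete them to a set $\pi$ of $r$ cuts by adding the smallest unused ones.
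5. If the vote of $\pi$ is a single label, return that vote. Otherwise add it to $\mathcal I$ and go to Step 2.

**Lemma 1.** *SIA stops after computing at most $K^2$ votes. It returns either a vote consisting of one label, or a chain with $r+1$ segments and a vote contained in each segment.*

*Proof.* Every member of $\mathcal I$ has at least two labels, so the $c_j$ increase strictly. The vote defining $c_j$ lies in $[c_{j-1},c_j]$. Thus the output has the stated form.

Suppose Step 4 is reached, and let $[a,b]\in\mathcal I$. Since Step 2 stopped, $a$ is smaller than the last $c_j$. Choose $j$ with $c_{j-1}\le a<c_j$. Minimality of $c_j$ gives $b\ge c_j$, so the cut $c_j-1$ splits $[a,b]$.

Hence every member of $\mathcal I$ is split by a cut of $\pi$. The vote of $\pi$ is not split, so it is new. There are at most $K^2$ intervals. ∎

### C. PA-S: Predicting a Label in the Set

The first algorithm stores some of the sets it has seen in a dictionary $\mathcal H\subseteq\mathcal S$. Its weight update is the PA-I step of [5]. The choice $C=\infty$ gives the basic PA step.

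**Algorithm 2: PA-S**

*Input:* $C\in[1,\infty]$. *Initialize:* $r=1$, $\mathbf W=0$, $\mathcal H=\emptyset$.

At each trial:

1. Run SIA. While it returns a chain $c$ with $\operatorname{core}_{\mathcal H}(c)=\emptyset$, increase $r$ by one, reset $\mathbf W=0$, and run it again.
2. If SIA returned one label, predict it. Otherwise predict $\min\operatorname{core}_{\mathcal H}(c)$.
3. Receive $S$. If $\hat y\in S$, do nothing.
4. If $\hat y\notin S$ and $S$ is disjoint from a returned vote, take one such vote with vector $\Psi$ and set
$$\mathbf W\leftarrow\mathbf W+\alpha\Psi,\qquad\alpha=\min\left\{\frac C{4r},\ \frac{1-\langle\mathbf W,\Psi\rangle}{\|\Psi\|^2}\right\}.$$
5. If $\hat y\notin S$ and $S$ meets all returned votes, insert $S$ into $\mathcal H$.

### D. PA-E: Predicting the Exact Label

The second algorithm also updates when only the reduced set $S\cap Y_i$ misses a segment. This can be harmful, because the exact label may lie outside $Y_i$. We therefore let the step size decrease geometrically with $i$. Put
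$$\Lambda_r=r(5/\gamma)^{2r-1},\qquad\alpha_i=\frac1{4r}\left(\frac{\beta}{10\Lambda_r}\right)^i.\tag{4}$$

**Algorithm 3: PA-E**

*Input:* $\gamma$, $\beta$, and $r$ with $\max(1,\lambda)\le r\le K-1$. *Initialize:* $\mathbf W=0$, $\mathcal H=\emptyset$.

At each trial, run SIA. If it returns a vote $\{k\}$ with vector $\Psi$, predict $k$, receive $S$, and add $\alpha_0\Psi$ to $\mathbf W$ if $k\notin S$. If it returns a chain $c$, proceed as follows.

1. Compute $Y_0,\dots,Y_{r+1}$ and $\mathcal F_0,\dots,\mathcal F_r$ by (2), with $\mathcal H$ in place of $\mathcal S$.
2. Predict the element of $Y_{r+1}$, or $1$ if this set is empty. Receive $S$.
3. If $S\cap Y_i$ is not spread for some $i\le r$, take the smallest such $i$. Let $\Psi$ be the vector of the returned vote in a segment that $S\cap Y_i$ misses. Add $\alpha_i\Psi$ to $\mathbf W$. We call this an update at *level* $i$.
4. Insert $S$ into $\mathcal H$ if, for some $i\le r$, the set $S\cap Y_i$ is spread and $S$ separates a pair that no member of $\mathcal F_i$ separates.

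Step 2 is well defined, since $\mathcal H\subseteq\mathcal S$ and $r+1>\lambda$ give $|Y_{r+1}|\le1$.

Both algorithms can store $\mathbf W$ as a list of updates and evaluate scores through the kernel. Trial $t$ then takes $\operatorname{poly}(K,d,t)$ arithmetic operations, with an exponent independent of $\mathcal S$. Neither algorithm enumerates $\mathcal S$.

## IV. Correctness of the Updates

We show that one weight vector rules out every wrong block of every division, even though the scores are forced to sum to zero. The polynomials in the proof are of the kind used classically to locate zeros of orthogonal polynomials [12, Ch. III].

**Theorem 1 (Existence of a Comparator).** *For every ranking classifier $h$, every $\gamma\in(0,1]$ and every $r\in[K-1]$, there is a vector $\mathbf U$ with the following properties.*

1. *$\|\mathbf U\|^2\le\binom{K-1}{r}r\Lambda_r^2$.*
2. *$|\langle\mathbf U,\Psi_{\pi,j}(\mathbf x)\rangle|\le2\Lambda_r$ for all $\mathbf x\in\mathcal X$, $\pi$ and $j$.*
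3. *$\langle\mathbf U,\Psi_{\pi,j}(\mathbf x)\rangle\ge1$ whenever $\mathbf x$ has margin $\gamma$ and $h(\mathbf x)\notin B_{\pi,j}$.*

*Proof.* Fix $\pi$. Thresholds may coincide, so we move them apart by setting
$$\vartheta_j=\theta_{\pi_j}+\frac\gamma r\left(j-\frac{r+1}2\right),\qquad j\in[r].$$
Then $|\vartheta_j-\theta_{\pi_j}|<\gamma/2$ and $|\vartheta_j|\le3/2$. Consecutive values increase by at least $\gamma/r$. Put $\vartheta_0=-\infty$ and $\vartheta_{r+1}=\infty$.

Define $F_0=F_{r+1}=0$ and
$$F_j(z)=(z-\vartheta_j)\prod_{i\in[r]\setminus\{j\}}(z-\vartheta_i)^2,\qquad j\in[r].$$
For $2\le j\le r$, factoring gives
$$F_j(z)-F_{j-1}(z)=(\vartheta_j-\vartheta_{j-1})(z-\vartheta_{j-1})(z-\vartheta_j)\prod_{i\in[r]\setminus\{j-1,j\}}(z-\vartheta_i)^2.\tag{5}$$

Let $\mathbf x$ have margin $\gamma$ and put $z=\mathbf u\cdot\mathbf x$. Then $|z-\vartheta_i|\ge\gamma/2$ for all $i$. Moreover, $h(\mathbf x)\in B_{\pi,j}$ if and only if $\vartheta_{j-1}<z<\vartheta_j$. Suppose $h(\mathbf x)\notin B_{\pi,j}$. There are three cases.

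- If $j=1$, then $z>\vartheta_1$, so $F_1(z)\ge(\gamma/2)^{2r-1}$.
- If $j=r+1$, then $z<\vartheta_r$, so $-F_r(z)\ge(\gamma/2)^{2r-1}$.
- Otherwise, $z-\vartheta_{j-1}$ and $z-\vartheta_j$ have the same sign. So (5) is at least $(\gamma/r)(\gamma/2)^{2r-2}$.

In all cases, the polynomials $G_j=r(2/\gamma)^{2r-1}F_j$ satisfy $G_j(z)-G_{j-1}(z)\ge1$.

Write $G_j(z)=\sum_pg_{j,p}z^p$. Each $F_j$ with $j\in[r]$ is a product of $2r-1$ linear factors. The absolute coefficients of each factor sum to at most $5/2$. Hence $\sum_p|g_{j,p}|\le\Lambda_r$.

Set $\mathbf U_{\pi,j}=(g_{j,p}\mathbf u^{\otimes p})_{p=0}^{2r-1}$. Then $\|\mathbf U_{\pi,j}\|\le\Lambda_r$. Also $\langle\mathbf U_{\pi,j},\Phi(\mathbf x)\rangle=G_j(\mathbf u\cdot\mathbf x)$, which is at most $\Lambda_r$ in absolute value on $\mathcal X$. The three properties follow. ∎

## V. Mistake Bound Analysis

As in [5], we track the squared distance from $\mathbf W$ to $\mathbf U$. An update $\mathbf W\leftarrow\mathbf W+\alpha\Psi$ decreases it by
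$$\Delta=2\alpha\langle\mathbf U-\mathbf W,\Psi\rangle-\alpha^2\|\Psi\|^2.\tag{6}$$
We put $\Delta=0$ at trials without an update. Starting from $\mathbf W=0$, these decreases sum to at most $\|\mathbf U\|^2$.

**Theorem 2 (Set Mistakes of PA-S in the General Case).** *Let $n=\max(1,\iota(\mathcal S))$. Consider any sequence of examples with sets from $\mathcal S$, any ranking classifier $h$, and any $\gamma\in(0,1]$. If $N$ examples are not clean for $(h,\gamma)$, then PA-S makes at most*
$$K^n\left(K+4n^2\Lambda_n^2\right)+6C\Lambda_nN$$
*set mistakes. When $N=0$, the last term is omitted, even if $C=\infty$.*

*Proof.* The value $r$ is increased only when a chain with $r+1$ segments has an empty core for $\mathcal H$. Its core for $\mathcal S$ is then empty too, so $r+1\le\iota$. Thus $r\le n$ throughout. Fix a value of $r$ and consider the trials that use it. Every mistake causes an insertion or a weight update.

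At an insertion, SIA has returned a chain $c$, because $S$ would miss a returned singleton. By Lemma 1, $S$ is spread over $c$. Inserting $S$ removes $\hat y$ from $\operatorname{core}_{\mathcal H}(c)$. This happens at most $K$ times per chain. There are $\binom{K-2}{r}\le\binom{K-1}r$ chains with $r+1$ segments.

At a weight update, put $\ell=1-\langle\mathbf W,\Psi\rangle$ and $\ell^*=\max\{0,1-\langle\mathbf U,\Psi\rangle\}$. By (3), we have $\ell\ge1$ and $\alpha\ge1/(4r)$. Also $\alpha\|\Psi\|^2\le\ell$. So (6) gives
$$\Delta\ge2\alpha(\ell-\ell^*)-\alpha\ell\ge\frac1{4r}-2\alpha\ell^*.\tag{7}$$

If the example is clean, then $h(\mathbf x)\in S$, so $h(\mathbf x)$ lies outside the vote. Theorem 1 then gives $\ell^*=0$. For any other example it gives $\ell^*\le1+2\Lambda_r\le3\Lambda_r$.

Let $N_r$ count the examples that are not clean among these trials. Summing (7) and using $\alpha\le C/(4r)$, we find that there are at most $4r\|\mathbf U\|^2+6C\Lambda_rN_r$ weight updates. The number of mistakes at this value of $r$ is therefore at most
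$$\binom{K-1}r\left(K+4r^2\Lambda_r^2\right)+6C\Lambda_rN_r.$$
Sum over $r\le n$ and use $\sum_{r\le n}\binom{K-1}r\le K^n$. ∎

**Corollary 1 (Set Mistakes of PA-S in the Ideal Case).** *On any clean sequence, in any dimension, PA-S makes at most $K^{n+1}+4n^4K^n(5/\gamma)^{4n-2}$ set mistakes.*

For intervals, $n=1$ and we recover the usual $\gamma^{-2}$ dependence. We now turn to the exact labels, which the learner may never see.

**Theorem 3 (Label Mistakes of PA-E).** *Suppose all examples are clean for a fixed pair $(h,\gamma)$ and satisfy (1). The instances may be chosen adaptively. Over any number of trials, the expected number of label mistakes of PA-E is at most*
$$\frac2\beta\left(\frac{10\Lambda_r}\beta\right)^rK^r\left(K^3+4r^2\Lambda_r^2\right).$$

*Proof.* Let $J$ be the indicator of an insertion at the current trial. Condition on the past and on $\mathbf x$. This fixes $y=h(\mathbf x)$, the output of SIA, and $\hat y$. We claim that
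$$\mathbb E[\Delta+\alpha_0J]\ge\frac{\beta\alpha_r}2\,\mathbb I_{\{\hat y\ne y\}}.\tag{8}$$

All step sizes satisfy $\alpha\le1/(4r)$. By (3), (6) and Theorem 1, an update has $\Delta\ge\alpha$ if its vote does not contain $y$. Every update has $\Delta\ge-4\Lambda_r\alpha-\alpha\ge-5\Lambda_r\alpha$.

Suppose SIA returns a single label. If this label is $y$, there is no update. Otherwise, by (1), an update with $\Delta\ge\alpha_0$ occurs with probability at least $\beta$. So (8) holds.

Suppose SIA returns a chain. Let $m$ be the largest index in $\{0,\dots,r+1\}$ with $y\in Y_m$. At an update of level $i\le m$ we have $y\in S\cap Y_i$. Hence $y$ lies outside the missed segment, and $\Delta\ge\alpha_i\ge\alpha_m$. There are two cases.

1. If $m=r+1$, then $\hat y=y$ and $\Delta\ge0$.

2. If $m\le r$, then $\mathcal F_m$ does not isolate $y$. Choose $k\ne y$ such that no member of $\mathcal F_m$ separates $(y,k)$. This choice does not depend on $S$. Suppose $k\notin S$. If $S\cap Y_m$ is not spread, there is an update of level at most $m$. If it is spread, $S$ is inserted. An update of level above $m$ has $\Delta\ge-5\Lambda_r\alpha_{m+1}=-\beta\alpha_m/2$. Thus, for every outcome,
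$$\Delta+\alpha_0J\ge\alpha_m\mathbb I_{\{k\notin S\}}-\beta\alpha_m/2.$$
By (1), the expectation is at least $\beta\alpha_m/2\ge\beta\alpha_r/2$.

This proves (8).

Each insertion is caused by a chain, a level $i$ and a pair of labels. Afterwards, the family $\mathcal F_i$ of that chain contains $S$ permanently, because (2) is monotone in the dictionary. So the same combination cannot cause another insertion. There are at most $K^r(r+1)K^2\le K^{r+3}$ combinations.

Summing (8), the expected number of label mistakes is at most
$$\frac{2}{\beta\alpha_r}\left(\|\mathbf U\|^2+\alpha_0K^{r+3}\right).$$
Substituting (4) and the norm bound of Theorem 1 completes the proof. ∎

## VI. Lower Bounds and the Dichotomy

If running time is ignored, every family is easy. Take a net of $(O(1)/\gamma)^{d+K}$ ranking classifiers, one of which agrees with $h$ on all instances of margin $\gamma$. Predict by plurality among the members consistent with the past. Each set mistake removes at least a $1/K$ fraction of them. On clean examples this gives $O(K(d+K)\log(2/\gamma))$ set mistakes. Under (1), the expected number of label mistakes is at most $1/\beta$ times this bound. The obstacles below are therefore computational.

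### A. Statistical Query Algorithms

Let $\mathcal D$ be a distribution on clean examples. A statistical query (SQ) algorithm [13] adaptively chooses functions $\phi(\mathbf x,S)\in[-1,1]$. For each, it receives $\mathbb E_{\mathcal D}\phi$ up to an adversarial error of at most $\tau\in(0,1]$. Answering one such query from data takes about $\tau^{-2}$ samples. The algorithm may know $\mathcal S$, $\gamma$ and $\beta$, and may be randomized. It must succeed with probability at least $2/3$.

The *set error* of a predictor $\hat h$ is $\Pr[\hat h(\mathbf x)\notin S]$. Its *label error* is $\Pr[\hat h(\mathbf x)\ne h(\mathbf x)]$. The set error is at most the label error. Under (1), it is at least $\beta$ times the label error.

**Theorem 4 (SQ Lower Bounds for Every Family).** *For each family $\mathcal S$ there is a constant $A$ with the following property. Let $d\ge A$ and $\gamma=\beta=1/(A\sqrt d)$. Consider an SQ algorithm making $q\ge1$ queries of tolerance $\tau$, in either of these situations.*

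*(a) We have $r=\iota(\mathcal S)\ge1$, and the algorithm attains set error below $1/A$ on every clean distribution with margin $\gamma$.*

*(b) We have $r=\lambda(\mathcal S)\ge2$, and the algorithm attains label error below $1/A$ on every clean distribution with margin $\gamma$ that satisfies (1).*

*Then*
$$\tau^{-2}\ge\frac1A\left(\frac d{\log(qd)}\right)^{r/2}.$$

The proof is in Appendix A. For polynomially many queries, the right side is $\gamma^{-r}$ up to logarithmic factors. The next lemma, proved in Appendix B, places our upper bounds in the same model.

**Lemma 2.** *Set error $\varepsilon$ can be attained by an SQ algorithm with $q$ and $1/\tau$ at most $(Kd/\gamma)^{O(\iota)}/\varepsilon$. Under (1), label error $\varepsilon$ can be attained with $q$ and $1/\tau$ at most $(Kd/(\beta\gamma))^{O(\lambda^2)}/\varepsilon$.*

Thus, for every fixed family with $\iota\ge1$ and $d=\Theta(\gamma^{-2})$ as in Theorem 4, the SQ complexity $\max(q,1/\tau)$ of attaining small constant set error is $\gamma^{-\Theta(\iota)}$.

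### B. Polynomial-Time Algorithms

We use the assumption that local pseudorandom generators with polynomial stretch exist, in the form stated by Daniely and Vardi [14].

**Assumption 1.** For every constant $s>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $d^s$ independent uniform ordered $k$-tuples of distinct elements of $[d]$, and a uniform seed $\boldsymbol\sigma\in\{0,1\}^d$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(\sigma_{i_1},\dots,\sigma_{i_k})$, one per tuple, from independent uniform bits with advantage greater than $1/3$.

**Theorem 5 (Hardness for Large Interlacing Number).** *Under Assumption 1, for every integer $a\ge1$ there is an $r_0$ such that the following holds for every fixed family with $\iota(\mathcal S)\ge r_0$. No online learner whose time at trial $t$ is polynomial in $d$, $1/\gamma$ and $t$ makes $O((d/\gamma)^a)$ expected set mistakes on all clean sequences.*

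The learner may be randomized and may be designed for $\mathcal S$. The proof is in Appendix C.

### C. The Dichotomy

A *labeling scheme* is any collection of label families, where $K$ may vary. Each example in Section II-C defines one. Below, "polynomial" refers to one polynomial for the whole scheme.

**Theorem 6 (Dichotomy).** *For every labeling scheme, the following hold.*

1. *Set error $\varepsilon$ is attainable with SQ complexity polynomial in $K,d,1/\gamma,1/\varepsilon$ if and only if $\iota$ is bounded on the scheme.*
2. *If $\iota$ is bounded, a polynomial-time online learner makes $\operatorname{poly}(K,1/\gamma)$ set mistakes on clean sequences. If $\iota$ is unbounded and Assumption 1 holds, no polynomial-time online learner makes $\operatorname{poly}(K,d,1/\gamma)$ expected set mistakes on them.*
3. *Under (1), label error $\varepsilon$ is attainable with SQ complexity polynomial in $K,d,1/\gamma,1/\beta,1/\varepsilon$ if and only if $\lambda$ is bounded. In that case, a polynomial-time online learner makes $\operatorname{poly}(K,1/\gamma,1/\beta)$ expected label mistakes.*

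*Proof.* The positive statements are Lemma 2, Corollary 1 with $C=1$, and Theorem 3.

Suppose the SQ complexity is bounded by a polynomial of total degree $a$, while the relevant number is unbounded. Fix a family for which that number is $r>4a$. Take the parameters of Theorem 4 and $\varepsilon=1/(2A)$. Then $q=O(d^a)$ and $\tau^{-2}=O(d^{2a})$. This contradicts Theorem 4 as $d\to\infty$.

The negative part of statement 2 follows from Theorem 5 by fixing a family with $\iota\ge r_0$. ∎

Example 2 of Section II-C is thus tractable for both tasks when $s$ is fixed. Example 3 is hard for both. Example 4 is hard in general, but becomes tractable, even for exact labels, once (1) holds.

## VII. Conclusions

We classified the label families from which large-margin ranking classifiers can be learned efficiently. Intervals lie at the first level of a hierarchy indexed by the interlacing number. Passive-aggressive updates handle every fixed level in polynomial time. Unbounded levels are hard for statistical query algorithms and, under Assumption 1, for all polynomial-time learners. The isolation number gives the corresponding classification for exact labels.

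Two gaps remain. The exponent for set mistakes is determined up to a constant factor, but for exact labels it lies between $\Omega(\lambda)$ and $O(\lambda^2)$. Also, the necessity of bounded $\lambda$ is proved only for statistical query algorithms.

## Appendix A. Proof of Theorem 4

We use the hidden direction method of Diakonikolas, Kane and Stewart [15], including their use of Gaussian quadrature. The counting step is a standard correlation argument [16]. What is specific to our problem is the construction of suitable distributions from an arbitrary label family.

**Lemma 3.** *Let $c$ be a chain with segments $I_1,\dots,I_r$. There are real thresholds $b_1<\dots<b_{K-1}$ and pairwise disjoint compact intervals of positive length*
$$J_{j,y}\subset(b_{y-1},b_y),\qquad j\in[r],\ y\in I_j,$$
*where $b_0=-\infty$ and $b_K=\infty$, with the following property. Call $J_{j,y}$ a cell with label $y$. For every spread set $E$, some mixture $\mu_E$ of the uniform distributions on all cells with labels in $E$ has positive weights and has the same moments of orders $0,\dots,r-1$ as $\mathcal N(0,1)$.*

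*Proof.* Gauss–Hermite quadrature [12] gives nodes $\xi_1<\dots<\xi_r$ and positive weights $\boldsymbol\omega$ that reproduce the Gaussian moments up to order $2r-1$. In particular, $V\boldsymbol\omega=\mathbf m$. Here $V=(\xi_j^p)_{0\le p<r,\,j\in[r]}$ is an invertible Vandermonde matrix, and $\mathbf m$ lists the Gaussian moments of orders $0,\dots,r-1$.

Take disjoint windows of radius $\delta$ around the nodes. In window $j$, place disjoint cells for the labels of $I_j$ in increasing order. From left to right, the labels of all the cells are nondecreasing, and every label occurs. So the thresholds can be placed strictly between cells.

For a spread set $E$, let $\nu_j$ be the equal mixture of the uniform distributions on the cells $J_{j,y}$ with $y\in E\cap I_j$. Let $V'$ be the matrix of moments of $\nu_1,\dots,\nu_r$. As $\delta\to0$, we have $V'\to V$ uniformly in $E$. For small $\delta$, the vector $\boldsymbol\omega'=(V')^{-1}\mathbf m$ is therefore positive. Its entries sum to one, by the equation for $p=0$. Take $\mu_E=\sum_j\omega'_j\nu_j$. ∎

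*Proof of Theorem 4.* Fix a chain with $r$ segments that witnesses Definition 1 in case (a), or Definition 2 in case (b). Apply Lemma 3. All constants below depend only on $\mathcal S$, and $d$ is large.

**Step 1: one-dimensional distributions.** We construct two laws $Q$ and $Q'$ for a pair $(z,S)$, with these properties.

- (i) Under both laws, $z$ lies in a cell whose label belongs to $S$.
- (ii) Under $Q$, the law of $z$ given $S$ has the Gaussian moments up to order $r-1$. Its density is bounded by a constant.
- (iii) Under $Q$, each label is absent from $S$ with probability at least a constant $\delta_0>0$.
- (iv) The total variation distance between $Q$ and $Q'$ is at most $d^{-r/4}$.
- (v) In case (b), under $Q'$ and given $z$, each label other than that of its cell is absent from $S$ with probability $\Omega(d^{-1/2})$.

In case (a), draw $S$ uniformly from the spread members of $\mathcal S$, and then draw $z\sim\mu_S$. Use this law for both $Q$ and $Q'$. Property (iii) holds because the core is empty. The other properties are immediate.

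In case (b), use the sets in (2). The family $\mathcal F_{r-1}$ isolates two labels, so it is nonempty and has an empty intersection. For $1\le i\le r-1$, let $Q_i$ draw $S$ uniformly from $\mathcal F_i$ and then $z\sim\mu_{S\cap Y_i}$. Let $Q_0$ draw a uniform cell with label $y\in Y_1$, a uniform point $z$ in that cell, and a uniform member of $\mathcal F_0$ containing $y$. With $\rho=d^{-1/2}$, define
$$Q\propto\sum_{i=1}^{r-1}\rho^{r-1-i}Q_i,\qquad Q'\propto\sum_{i=0}^{r-1}\rho^{r-1-i}Q_i.$$

Properties (i) and (ii) follow from the construction and Lemma 3. Property (iii) holds because $Q_{r-1}$ has weight at least $1/r$ in $Q$. The distance in (iv) is at most $\rho^{r-1}$, which is at most $d^{-r/4}$ since $r\ge2$.

For (v), note that the law of $S$ given $z$ depends only on the cell of $z$. Take a cell of positive mass. Its label $y$ lies in $Y_1$. Let $m$ be the largest index in $[r-1]$ with $y\in Y_m$. Only $Q_0,\dots,Q_m$ give mass to this cell. So its mass before normalization is at most $r\rho^{r-1-m}$.

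Given $k\ne y$, some $S\in\mathcal F_{m-1}$ separates $(y,k)$. Since $y\in S\cap Y_{m-1}$, the law $Q_{m-1}$ gives a positive constant mass to this cell together with this $S$. That pair therefore has mass $\Omega(\rho^{r-m})$ before normalization. The ratio of the two masses is $\Omega(\rho)$, which proves (v).

**Step 2: hiding the direction.** For a unit vector $\mathbf v$, let $\mathcal P_{\mathbf v}$ be the law of $(\mathbf g,S)$, where
$$\mathbf g=z\mathbf v+\mathbf g^\perp,\qquad(z,S)\sim Q,$$
and $\mathbf g^\perp$ is an independent standard Gaussian vector in $\mathbf v^\perp$. Under $\mathcal P_0$, let $S$ have the same marginal law, and let $\mathbf g\sim\mathcal N(0,I_d)$ be independent of $S$. By (iii), every predictor has set error at least $\delta_0$ under $\mathcal P_0$.

We obtain the learning problem $\mathcal D_{\mathbf v}$ by three changes. We use $Q'$ in place of $Q$. We replace $\mathbf g^\perp$ by zero when its norm exceeds $2\sqrt d$, which has probability at most $e^{-d/2}$. Finally, we set $\mathbf x=\mathbf g/(3\sqrt d)$.

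Then $\|\mathbf x\|\le1$. The examples are clean for $\mathbf u=\mathbf v$ and $\theta_i=b_i/(3\sqrt d)$, with margin $\Omega(d^{-1/2})$. The component orthogonal to $\mathbf v$ is independent of $(z,S)$. So in case (b), property (v) gives (1) with $\beta=\Omega(d^{-1/2})$.

In the coordinates $\mathbf g$, the total variation distance from $\mathcal D_{\mathbf v}$ to $\mathcal P_{\mathbf v}$ is at most $\zeta=2d^{-r/4}$. We work in these coordinates, and extend queries and predictors by constants outside their domain.

**Step 3: correlations.** Let $p_S$ be the density of $z$ given $S$ under $Q$, relative to $\mathcal N(0,1)$. By (i) and (ii), its second moment under $\mathcal N(0,1)$ is at most a constant $\chi$. By (ii), its expansion in orthonormal Hermite polynomials has the form
$$p_S=1+\sum_{j\ge r}a_{S,j}H_j.$$
The likelihood ratio of $\mathcal P_{\mathbf v}$ to $\mathcal P_0$ is $R_{\mathbf v}=p_S(\mathbf v\cdot\mathbf g)$. For a standard Gaussian vector, $\mathbb E[H_i(\mathbf v\cdot\mathbf g)H_j(\mathbf v'\cdot\mathbf g)]=\mathbb I_{\{i=j\}}(\mathbf v\cdot\mathbf v')^j$. Hence
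$$\left|\mathbb E_{\mathcal P_0}(R_{\mathbf v}-1)(R_{\mathbf v'}-1)\right|\le\chi|\mathbf v\cdot\mathbf v'|^r.\tag{9}$$

Put
$$L=\lceil6(q+1)d^{r/2}\rceil,\qquad\kappa=\sqrt{6\ln L/d},\qquad\eta=\sqrt{2\chi\kappa^r}.$$
There is a list of $L$ unit vectors whose pairwise inner products are at most $\kappa$ in absolute value. Indeed, for independent uniform vectors in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality bounds the failure probability of each pair by $2L^{-3}$.

Fix a function $\phi$ with $|\phi|\le1$. Suppose $n\ge1$ vectors of the list satisfy $\mathbb E_{\mathcal P_{\mathbf v}}\phi-\mathbb E_{\mathcal P_0}\phi>\eta$. Summing over them, and using the Cauchy–Schwarz inequality and (9), gives
$$n^2\eta^2<n\chi+n^2\chi\kappa^r.$$
Thus $n<\kappa^{-r}\le d^{r/2}$. The same holds for $-\phi$. So all but $2d^{r/2}$ vectors of the list satisfy
$$|\mathbb E_{\mathcal D_{\mathbf v}}\phi-\mathbb E_{\mathcal P_0}\phi|\le\eta+2\zeta.\tag{10}$$

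**Step 4: conclusion.** Suppose $\eta+2\zeta\le\min(\tau,\delta_0/2)$. Let the oracle answer $\mathbb E_{\mathcal P_0}\phi$ whenever this is a valid answer, and answer exactly otherwise.

Fix the random bits of the algorithm, and consider the run in which all answers come from $\mathcal P_0$. Apply (10) to its $q$ queries and to the set error indicator of its output. For at least two thirds of the list, all $q+1$ inequalities hold. For these vectors the actual run is the same run, and its output has set error at least $\delta_0/2$. Its label error is at least as large.

Averaging over the random bits, the success probability is at most $1/3$ for some $\mathbf v$, provided $1/A\le\delta_0/2$. This is a contradiction. Since $\tau\le1$, we conclude that
$$\tau\le\frac2{\delta_0}(\eta+2\zeta)=O\left(\left(\frac{\log(qd)}d\right)^{r/4}\right).$$
A sufficiently large $A$ covers this constant and those in Step 2. ∎

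## Appendix B. Proof of Lemma 2

Set $\mathcal H=\mathcal S$ from the start. Use PA-S with $C=1$ and $r=\max(1,\iota)$, or PA-E with $r=\max(1,\lambda)$. There are then no insertions, and $r$ never changes.

Each $\mathbf W$ determines a predictor, with set error $e(\mathbf W)$. It also determines the update $\mathbf s(\mathbf x,S)$ that an example would cause, and $\|\mathbf s\|\le1$. Let $\bar{\mathbf s}=\mathbb E_{\mathcal D}\mathbf s$. By (7) or (8), and by Jensen's inequality,
$$2\langle\mathbf U-\mathbf W,\bar{\mathbf s}\rangle-\|\bar{\mathbf s}\|^2\ge a\,e(\mathbf W),$$
where $a=1/(4r)$ for PA-S and $a=\beta\alpha_r/2$ for PA-E. Let $D=\sqrt{rK^r}\,\Lambda_r$, so that $\|\mathbf U\|\le D$.

Start from $\mathbf W=0$ and repeat the following. Estimate $e(\mathbf W)$ within $\varepsilon/4$, and stop if the estimate is at most $3\varepsilon/4$. Otherwise $e(\mathbf W)\ge\varepsilon/2$. In that case, query the coordinates of $\bar{\mathbf s}$ to estimate it within Euclidean distance
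$$\nu=\frac{a\varepsilon}{8(D+2)},$$
and add the estimate to $\mathbf W$.

If $\|\mathbf U-\mathbf W\|\le D$, this step decreases the squared distance by at least
$$a\varepsilon/2-\nu(2D+3)\ge a\varepsilon/4.$$
By induction, the distance stays at most $D$. The procedure therefore stops after at most $4D^2/(a\varepsilon)$ updates, with set error at most $\varepsilon$.

The vector $\mathbf W$ has at most $M=2r^2K^rd^{2r-1}$ coordinates. Each round uses at most $M+1$ queries, and tolerance $\nu/\sqrt M$ suffices. For label error $\varepsilon$, run the PA-E version with target set error $\beta\varepsilon$. Substituting (4) gives the stated bounds. ∎

## Appendix C. Proof of Theorem 5

We turn a learner into a distinguisher, following the approach of [14]. Take $k$ and $P$ from Assumption 1 with $s=2a$, and put $r_0=2^{k^2}$.

**Step 1: grouping the label sets.** Choose a chain with at least $r_0$ segments and an empty core. Among its spread sets, choose a minimal subfamily $\mathcal F$ with empty intersection. Let $m=|\mathcal F|$.

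We claim that there are an integer $p$, nonempty groups $\mathcal G_{\mathbf b}$ for $\mathbf b\in\{0,1\}^p$ whose union is $\mathcal F$, and label intervals $E_0,\dots,E_{Z-1}$ with $Z=2^{kp}$, such that
$$\max E_z\le\min E_{z+1}\quad\text{and}\quad E_z\cap\bigcap_{S\in\mathcal G_{\mathbf b}}S\ne\emptyset\tag{11}$$
for all applicable $z$ and $\mathbf b$. There are two cases.

1. If $m\le2^k$, take $p=k$. Let each group consist of one member of $\mathcal F$, with every member used. Let the $E_z$ be the first $Z=r_0$ segments of the chain.

2. If $m>2^k$, take $p=1$. By minimality, each member of $\mathcal F$ misses a label that all the other members contain. These labels are distinct. Write them as $a_1<\dots<a_m$, and number the members accordingly. Let the two groups consist of the odd-numbered and the even-numbered members. The intersection of each group contains every $a_j$ with $j$ of the opposite parity. So $E_z=[a_{z+1},a_{z+2}]$ satisfies (11).

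**Step 2: constructing examples.** Divide the $d^s$ tuples and their challenge bits into $T=\lfloor d^s/p\rfloor$ batches of size $p$. A batch gives indices $i_1,\dots,i_{kp}$ and bits $\mathbf b\in\{0,1\}^p$. Form the instance
$$\mathbf x=\frac1Z\sum_{l=1}^{kp}2^{l-1}\mathbf e_{i_l},$$
where $\mathbf e_i$ is the $i$th coordinate vector. Then $\|\mathbf x\|\le1$. Draw $S$ uniformly from $\mathcal G_{\mathbf b}$.

Run the learner on these $T$ examples with $\gamma=1/(2Z\sqrt d)$, and count its set mistakes. If it ever exceeds its time bound, use the prediction $1$ from then on. The simulation takes polynomial time.

**Step 3: pseudorandom bits.** Suppose the bits come from a seed $\boldsymbol\sigma$. The integer $z=Z\boldsymbol\sigma\cdot\mathbf x$ lies in $\{0,\dots,Z-1\}$ and has binary digits $\sigma_{i_1},\dots,\sigma_{i_{kp}}$. Hence the challenge bits of the batch are a fixed function $\mathbf b(z)$.

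For each $z$, choose a label $y(z)\in E_z$ that lies in every member of $\mathcal G_{\mathbf b(z)}$. By (11), this is possible, and $y(z)$ is nondecreasing. Set
$$\mathbf u=\frac{\boldsymbol\sigma}{\sqrt d},\qquad\theta_i=\frac{|\{z:y(z)\le i\}|-1/2}{Z\sqrt d}.$$
These parameters define a ranking classifier with $h(\mathbf x)=y(z)\in S$ and margin $\gamma$. So the sequence is clean. The learner makes $O((d/\gamma)^a)=O(d^{3a/2})=o(T)$ expected set mistakes.

**Step 4: uniform bits.** Now $\mathbf b$ is independent of the current instance and of the past. Each member of $\mathcal F$ is drawn with conditional probability at least $\delta=2^{-p}/m$. Every label is absent from some member. So each trial is a set mistake with conditional probability at least $\delta$.

Declare the bits pseudorandom if there are fewer than $\delta T/2$ set mistakes. By Markov's inequality, this happens with probability $1-o(1)$ in Step 3. By the Azuma–Hoeffding inequality, it happens with probability $o(1)$ in Step 4. This contradicts Assumption 1. ∎
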